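# The Loss-of-Lock Exponent and the Mobility Threshold of Adaptive mmWave Beam Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an adaptive beam tracker can hold a mobile entity that moves with white noise acceleration of standard deviation $\sigma$. As $\sigma\to0$, the largest expected time in alignment over all policies is $\exp((\Lambda+o(1))/\sqrt\sigma)$. The constant $\Lambda$ is given by a variational formula, valid for general steerable codebooks and measurement laws. When the angle wraps around a range of $L$ beamwidths, long-run performance has a sharp threshold: the best aligned fraction of time jumps from one to zero at $\sigma=(\Lambda/(2\log L))^2$. For a ternary hierarchical codebook, we evaluate $\Lambda$ up to constants at every signal-to-noise ratio (SNR). Zooming out gains at most a constant factor in $\Lambda$ without fading, and an unbounded factor under fast fading.

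**Index Terms:** millimeter-wave, beam tracking, controlled sensing, large deviations.

## I. Introduction

Millimeter-wave (mmWave) links depend on narrow beams, and a narrow beam measures only where it points. A tracker that becomes unsure about a mobile entity (ME) must spread its probing, which weakens its measurements and lets the uncertainty grow further. Blinn and Bloch [1] counter this effect with Dynamic Beam Zooming (DBZ), which widens and narrows the beam according to reference signal received power (RSRP). Their analysis raises three questions about tracking itself. How long can any tracker hold lock? How much motion can be tolerated in the long run? When does zooming out help? We answer these questions for their kinematic model, in the limit of small acceleration per sample.

### A. Related Works

A first class of works designs trackers. DBZ [1] requires the ME to stay inside a fixed beam during a sample window, so its failure bound is at best polynomially small in $\sigma$. Posterior matching [2] is extended to mobile users in [3] and evaluated numerically. Posterior Cramér–Rao bounds [4] limit the mean squared error of adaptive policies, but do not address loss of lock.

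A second class gives sharp asymptotics for search without random maneuvers. Kaspi, Shayevitz and Javidi [5] treat static targets and constant unknown velocity. Liu et al. [6] compare the error exponents of exhaustive and hierarchical search for a static user. For fixed-length testing of several hypotheses with adaptive sensing, [7] gives upper and lower bounds on the exponent.

A third class studies loss of lock with a fixed sensor, from phase-locked loops [8] to large-deviation bounds for optimal trackers [9], [10]. The power $\sigma^{1/2}$ already appears in the steady-state variance of the linear filter [11]. We know of no earlier matching bounds when the tracker also chooses what to measure.

Our proofs borrow several tools. The information measure is the umlaut information of Girardi et al. [12], a limit of Gallager's function [13]. Convexification by belief martingales comes from games with incomplete information [14], [15]. Entropic smoothing is standard in online learning [16], and our change of measure follows Haroutunian [17].

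### B. Contributions and Outline

- We identify the optimal loss-of-lock exponent, with a converse for all policies and a policy that attains it (Theorem 1).
- We locate the all-or-nothing mobility threshold on a wrapped angular range (Theorem 2).
- We quantify the value of zooming and of phase knowledge (Theorem 3).

Section II gives the model. Section III defines $\Lambda$ and states the main results. Section IV describes the policy and Section V contains the analysis. Section VI compares codebooks and measurements. Three supporting proofs and a reacquisition bound are in the appendices.

## II. System Model

### A. Channel and Kinematic Models

Angles are measured in narrowest beamwidths and time in sampling intervals. The ME follows the discrete white noise acceleration (DWNA) model
$$\theta_n=\theta_{n-1}+v_{n-1}+u_n/2,\qquad v_n=v_{n-1}+u_n,$$
with independent $u_n\sim\mathcal N(0,\sigma^2)$ and known initial state $(0,0)$. Throughout, $m=\sigma^{-1/2}$.

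A beam $a=(h,c)$ consists of a level $h\in\{0,\dots,H-1\}$ and any pointing angle $c\in\mathbb R$. Given the trajectory and the past, probing with $a$ at step $n$ returns $y_n$ with the known positive density $W_a(y|\theta_n)=W_h(y|\theta_n-c)$. With $\gamma=\gamma_h(\theta_n-c)$ the received SNR, our examples are:

- *Coherent:* $y\sim\mathcal{CN}(\sqrt\gamma,1)$.
- *RSRP*, as in [1]: $y$ has density $e^{-y-\gamma}I_0(2\sqrt{\gamma y})$.
- *Faded RSRP:* $y$ is exponential with mean $1+\gamma$.

### B. Tracking Problem

A policy uses $y_1,\dots,y_{n-1}$ and private randomness to choose a probing beam $a_n$ and a data direction $\hat\theta_n$. Define
$$\tau_R=\min\{n:|\theta_n-\hat\theta_n|>R\},\qquad \mathcal N_R=\#\{n\ge1:|\theta_n-\hat\theta_n|\le R\}.$$

In the *wrapped model*, angles are taken modulo $L$, as in the simulations of [1]. There, $P_r^*(\sigma,L)$ denotes the supremum over policies of $\limsup_N N^{-1}\sum_{n\le N}\mathbb P(|\theta_n-\hat\theta_n|\le r)$.

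The problem is unchanged in a frame moving at constant velocity. We use the maximum norm on $\mathbb R^2$. Constants in $O(\cdot)$ depend only on the measurement laws. Those in $O_*(\cdot)$ may also depend on fixed design parameters, but not on $m$, $L$ or time.

## III. Codebook and Induced Structure

### A. Codebook Characteristics

**Assumption 1 (Finite energy).** There are a density $W_\emptyset$ and $K<\infty$ such that, for every $h$,
$$\sum_{i\in\mathbb Z}\ \sup_{\theta\in[i,i+1]}D(W_\emptyset\|W_h(\cdot|\theta))\le K.$$

**Assumption 2 (Regularity).** We have $|\log W_h(y|\theta)-\log W_h(y|\theta')|\le b(y)\min\{1,|\theta-\theta'|\}$, where some exponential moment of $b$ is bounded uniformly over the laws $W_h(\cdot|\theta)$.

**Assumption 3 (Main lobe).** For some set $\mathcal Y$ of observations, $\lambda(\theta)=W_0(\mathcal Y|\theta)$ satisfies $\sup_{|\theta|\ge d}\lambda(\theta)<\lambda(0)$ for every $d>0$.

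All three examples satisfy these assumptions if each $\sqrt{\gamma_h}$ is Lipschitz and $O(1/|\theta|)$, and $\gamma_0$ has a unique maximum at $0$. Take $W_\emptyset$ to be the law at $\gamma=0$, so that the divergence is at most $\gamma$. Then take $b(y)=O(1+|y|)$ and $\mathcal Y=\{|y|>1\}$.

### B. Induced Escape Cost

For a law $q$ on $\mathbb R$, let
$$U_a(q)=-\log\int\exp\Big(\int\log W_a(y|\theta)\,q(d\theta)\Big)dy=\min_Q\int D(Q\|W_a(\cdot|\theta))\,q(d\theta).\tag{1}$$
The minimizer is the normalized geometric mean [12]. Thus $U_a(q)$ is the least divergence at which noise can make an observation independent of $\theta\sim q$. For an equal mixture of two points it is the Bhattacharyya distance. Put
$$C(q)=\sup_aU_a(q),\qquad \kappa(q)=\sup_c\int(1-|\theta-c|)_+\,q(d\theta).$$
A small $\kappa(q)$ means that $q$ is dispersed: every interval of length $\ell>0$ has mass at most $2\lceil\ell\rceil\kappa(q)$.

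**Definition 1.** A *plan* is a finite probability space with a right-continuous filtration $(\mathcal G_t)$, a finite stopping time $T$, and a random path $x(t)$ with locally square-integrable acceleration. The path need not be adapted, and $\mathcal G_0$ need not be trivial. Let $q_t$ and $\mu_t$ be the laws of $x(t)$ and of the state $(x(t),\dot x(t))$ given $\mathcal G_t$. The *initial law* is the unconditional law of the state at time $0$. The *cost* is
$$J=\mathbb E\int_0^T\Big(\tfrac12\ddot x(t)^2+C(q_t)\Big)dt.$$

A plan describes a way of losing the ME. It pays for maneuvering and for masking the best available measurement, while $\mathcal G_t$ is what it lets the tracker learn. The *escape cost* is
$$\boxed{\ \Lambda=\lim_{\epsilon\downarrow0}\Lambda_\epsilon,\qquad\Lambda_\epsilon=\inf\{J:\ x(0)=\dot x(0)=0,\ \mathbb E\kappa(q_T)\le\epsilon\}.\ }\tag{2}$$
The limit is monotone, and Lemma 3 shows that $0<\Lambda<\infty$.

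### C. Main Results

**Theorem 1.** Let Assumptions 1–3 hold and fix $\epsilon>0$.

(a) For every $R>0$ and all small enough $\sigma$, every policy satisfies
$$\mathbb E\mathcal N_R\le e^{(\Lambda+\epsilon)m},\qquad \mathbb P(\tau_R>N)\le\exp\big(-Ne^{-(\Lambda+\epsilon)m}\big)\quad\text{for }N\ge m^2.$$

(b) There is $R$ such that, for every $r>0$ and all small enough $\sigma$, some policy satisfies
$$\mathbb P(\tau_R\le N)\le Ne^{-(\Lambda-\epsilon)m}\quad\text{for all }N.$$
For $N\ge m$, its expected fraction of the first $N$ steps with error above $r$ is at most $O_*(1/m)+Ne^{-(\Lambda-\epsilon)m}$.

Consequently, $\sqrt\sigma\log\sup\mathbb E\mathcal N_r\to\Lambda$ for every tolerance $r>0$, where the supremum is over policies. The optimal mean of $\tau_R$ has the same exponent when $\sigma\to0$ and then $R\to\infty$.

**Theorem 2.** Suppose also that $W_h(\cdot|\theta)=W_\emptyset$ for all $h$ and all large $|\theta|$. In the wrapped model, let $\sigma\to0$ and $\sqrt\sigma\log L\to c\in(0,\infty)$. For every $r>0$,
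$$P_r^*(\sigma,L)\to\begin{cases}1,&c<\Lambda/2,\\0,&c>\Lambda/2.\end{cases}$$

## IV. Algorithm: Escape-Potential Tracking

The policy directs its probes against the cheapest remaining way of losing the ME. It has parameters $R_0,r$ and small $\zeta,\delta,s$.

We take $m$ to be an integer. This loses nothing: with $m=\lfloor\sigma^{-1/2}\rfloor$, the tracker can add a private DWNA process of variance $m^{-4}-\sigma^2$ to the motion, by subtracting it from all its pointing angles.

### A. Baseline Framework

Call a finitely supported law on $\mathbb R^2$ *split* if every set of diameter at most $R_0$ has mass at most $1/2$. Let $A(\mu)$ be the infimum of $J$ over plans with initial law $\mu$ for which $\mu_T$ is always split. For finitely supported weights $w\ge0$, define the potential
$$\Phi(w)=\sup_\mu\{\langle\mu,\log w\rangle-(1-\zeta)mA(\mu)\},$$
where $\mu$ ranges over laws on the support of $w$.

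Time is divided into epochs of $m$ steps. Let $x^\circ$ be the piecewise quadratic path with $x^\circ(n/m)=\theta_n$ and $\dot x^\circ(n/m)=mv_n$. Let $Z_k$ be the point of $\delta\mathbb Z^2$ nearest to its state at time $k$. The maneuver in epoch $k$ is
$$X_k(t)=x^\circ(k+t)-x^\circ(k)-t\dot x^\circ(k),\qquad t\in[0,1].$$
It is independent of the past, and $\dot X_k$ interpolates a standard Gaussian random walk divided by $m$.

Write $I(x)=\frac12\int_0^1\ddot x^2$. On $C^1$ paths with zero initial state, Mogulskii's theorem [18, §5.1] states that $I$ has compact sublevel sets and that $\limsup m^{-1}\log\mathbb P(X_k\in F)\le-\inf_FI$ for closed $F$. Cover $\{I\le\Lambda+2\}$ by finitely many open balls of radius $\delta/2$ centered in it, and let $\chi_j$ minimize $I$ on the closure of ball $j$. We obtain disjoint sets $\mathcal X_j$, within $\delta$ of $\chi_j$ in $C^1$, such that for large $m$
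$$\mathbb P(X_k\in\mathcal X_j)\le e^{-m(I(\chi_j)-\delta)},\qquad\mathbb P\big(X_k\notin\textstyle\bigcup_j\mathcal X_j\big)\le e^{-m(\Lambda+1)}.\tag{3}$$
By Assumption 2 and Chernoff's bound, there is $\bar b=O(1)$ such that the sum of $b(y_n)$ over an epoch exceeds $\bar bm$ with probability at most $e^{-m(\Lambda+1)}$. Call epoch $k$ *regular* if this sum is at most $\bar bm$ and $X_k\in\bigcup_j\mathcal X_j$.

The tracker keeps lists $\mathcal L_k\subset\delta\mathbb Z^2$, starting from $\mathcal L_0=\{0\}$. Let $E_k'$ be the event that, for all $i<k$, epoch $i$ is regular and $Z_i\in\mathcal L_i$. Let $w_k'(z)$ be the joint density of the data of these epochs with the event $E'_k\cap\{Z_k=z\}$. The data include the private randomness, whose law is part of the reference measure. For $k\ge1$, $\mathcal L_k$ consists of the grid points within $R_0$ of a maximizer of $w_k'$. Put
$$w_k=w'_k\mathbf 1_{\mathcal L_k},\qquad E_k=E'_k\cap\{Z_k\in\mathcal L_k\}.$$
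If $w_k\equiv0$, the policy acts arbitrarily.

A *hypothesis* for epoch $k$ is a triple $\omega=(z,j,z')$. Here $w_k(z)>0$, and $z'$ is a grid point within $3\delta$ of the final state of the path $z_1+tz_2+\chi_j(t)$. Add a cubic of size $O(\delta)$ to this path to obtain a path $x_\omega$ from state $z$ to state $z'$. Then $I(x_\omega)\le I(\chi_j)+O(\delta)$. The set $\Omega$ of hypotheses has size $O_*(1)$.

### B. Probing and Pointing

Number the steps of the epoch $1,\dots,m$. Set
$$\ell_0(\omega)=\log w_k(z)-mI(x_\omega),\qquad\ell_n(\omega)=\ell_{n-1}(\omega)+\log W_{a_n}(y_n|x_\omega(n/m)).$$
For a law $\nu$ on $\Omega$, let $\nu^{(n)}$ be the induced law of $x_\omega(n/m)$, and let $C_n(\nu)=C(\nu^{(n)})$. Define
$$B_m(\nu)=(1-\zeta)mA(\text{law of }z'\text{ under }\nu),\qquad B_{n-1}=\operatorname{Vex}(C_n+B_n),$$
where $\operatorname{Vex}$ is the largest convex minorant. With $\operatorname{Ent}$ the Shannon entropy, let
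$$F_n(\ell)=\max_\nu\{\langle\nu,\ell\rangle-B_n(\nu)+\operatorname{Ent}(\nu)/s\}.\tag{4}$$
Each $B_n$ is bounded and convex (Lemmas 1 and 4), and the entropy has infinite slope at the boundary. The maximizer therefore exists, is unique and has full support.

Each $z\in\mathcal L_k$ defines a *line* $z_1+tz_2$. At step $n$ the tracker first points the data beam. Call a line a *winner* if it has a positive score against every line that is currently more than $r/2$ away. Then $\hat\theta_n$ is the position of a winner, or of any line if there is none. Scores are antisymmetric and start each epoch at zero. The tracker then takes one of three actions.

- **Probe** (probability $1-2s$). Let $\nu_*$ attain $F_n(\ell_{n-1})$. Use a beam with $U_a(\nu_*^{(n)})\ge C_n(\nu_*)-s$.
- **Compare** (probability $s$). Draw two lines uniformly. If they are currently more than $r/2$ apart, point level $0$ at one of them and add the resulting log-likelihood ratio to their score. Otherwise probe as above.
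- **Check** (probability $s$). Point level $0$ at $\hat\theta_n$. Checks are needed only for Theorem 2.

## V. Analysis

### A. Properties of the Escape Cost

Let $\operatorname{dev}_d(q)=\inf_cq\{|\theta-c|>d\}$. The next three lemmas are proved in Appendix A.

**Lemma 1.**

1. If $q\ge pq'$ as measures, then $C(q)\ge pC(q')$ and $\kappa(q)\ge p\kappa(q')$.
2. $U_a(q)\le\int D(W_\emptyset\|W_a(\cdot|\theta))\,q(d\theta)\le2K\kappa(q)$.
3. $C$ and $\kappa$ are translation invariant. They change by $O(\mathbb E|\theta-\theta'|)$ between the laws of coupled variables $\theta,\theta'$.
4. For $0<s\le1$, $\int\big(\int W_a(y|\theta)^sq(d\theta)\big)^{1/s}dy\le\min\{1,e^{-U_a(q)+O(s)}\}$.
5. For each $d>0$ there is $\beta_d>0$ with $C\ge\beta_d\,\kappa\operatorname{dev}_d$.

The next lemma says that, before dispersal, the paths of a cheap plan stay together.

**Lemma 2.** Suppose $C\ge\beta\kappa\operatorname{dev}_1$. Take a plan of cost $J$, let $M\ge1$, and let $T'=T\wedge\inf\{t:\kappa(q_t)\le\epsilon\}$. There is an event $\mathcal T$ with
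$$\mathbb P(\mathcal T^c)\le J(1+1/(\beta\epsilon))/M$$
and the following property. If two outcomes of $\mathcal T$ lie in one atom of $\mathcal G_{T'}$ and have initial states within distance $1$, then their states at $T'$ are within a distance $\rho(M)$ that depends only on $M$.

**Lemma 3.** The following bounds hold with absolute constants $c_-,c_+>0$.

1. If $\theta\mapsto D(W_\emptyset\|W_h(\cdot|\theta))$ is at most $D_h$ and has integral at most $l_hD_h$, then $\Lambda\le c_+\sum_hl_h^{1/2}D_h^{3/4}$.
2. Let $q^l$ be the law of $\theta/l$. If $C(q)\ge\beta\kappa(q^l)\operatorname{dev}_1(q^l)$ for all $q$, then $\Lambda\ge c_-l^{1/2}\beta^{3/4}$.

We next show that leaving two distant alternatives unresolved costs nearly as much as complete dispersal.

**Lemma 4.** The function $A$ is bounded and convex, and vanishes on split laws. Every plan with initial law $\mu$ satisfies
$$A(\mu)\le J+\mathbb EA(\mu_T).\tag{5}$$
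For each $\Lambda'\in(0,\Lambda)$ there are $R_0,d_0>0$ such that $A(\mu)\ge\Lambda'$ whenever $\mu$ gives mass at least $1-d_0$ to a ball of radius $d_0$.

*Proof.* On each atom of $\mathcal G_T$, continue with a nearly optimal plan for $\mu_T$, drawn conditionally on its initial state being the current state. This proves (5), and the case $T=0$ gives convexity. The plan constructed for Lemma 3(1) ends split, so $A$ is finite on point masses. It is constant on them, hence bounded by convexity. For a split law, stop at once.

Choose $\epsilon\in(0,1)$ with $\Lambda_{3\epsilon}>\Lambda'$. Choose $M$ so that Lemma 2 gives $\mathbb P(\mathcal T^c)\le\epsilon/4$ whenever $J\le\Lambda$. Set $R_0=\rho(M)$ and take $d_0\le\epsilon/4$. Suppose a plan from $\mu$ ends split at cost $J<\Lambda'$, and let $\mathcal B$ be the event that it starts in the ball.

On an atom of $\mathcal G_{T'}$ where $\kappa(q_{T'})>\epsilon$, we have $T'=T$. The outcomes of $\mathcal T\cap\mathcal B$ in that atom end in a set of diameter at most $R_0$, so their conditional probability is at most $1/2$. These atoms therefore have total probability at most $\epsilon$, and $\mathbb E\kappa(q_{T'})\le2\epsilon$.

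Stop the plan at $T'$ and condition it on $\mathcal B$. The new conditional laws $q_t'$ satisfy $q_t\ge\mathbb P(\mathcal B|\mathcal G_t)q'_t$. By Lemma 1(1), the cost and the terminal $\mathbb E\kappa$ grow by a factor of at most $1/(1-d_0)$.

Move to the frame of the ball's center. Subtract from each path a cubic of size $O(d_0)$ on $[0,1]$ that cancels its initial state and has zero state at time $1$. By Lemma 1(3), the result is a plan from $(0,0)$ with cost at most $\Lambda'+O(d_0)$ and terminal $\mathbb E\kappa\le2\epsilon+O(d_0)$. For small $d_0$ this contradicts $\Lambda_{3\epsilon}>\Lambda'$. ∎

Fix such $\Lambda',R_0,d_0$, and put $\Lambda''=(1-\zeta)^2\Lambda'$. The discount $\zeta$ yields a strict gain that will absorb the discretization losses of every epoch.

**Lemma 5.** There is $\eta>0$, independent of $\delta$ and $s$, such that every plan with $T=1$ and initial law $\mu$ supported in a ball of radius $R_0$ satisfies
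$$J+(1-\zeta)\mathbb EA(\mu_1)\ge\min\{(1-\zeta)A(\mu)+\zeta\eta,\ \Lambda''\}.$$

*Proof.* If $J\ge\eta$, the first bound follows from (5). Suppose $J<\eta$, and center the ball at $0$. Pick $t_1\in[0,1/3]$ and $t_2\in[2/3,1]$ with $\mathbb EC(q_{t_i})\le3\eta$. Fix $d>0$.

The following statements hold with probability tending to one as $\eta\to0$, uniformly over plans. First, $\|\ddot x\|_{L^2}\le d$ and $|x(t_i)|\le2R_0+1$. Hence $\kappa(q_{t_i})$ exceeds a positive constant depending on $R_0$. By Lemma 1(5), each $x(t_i)$ is then within $d$ of a $\mathcal G_1$-measurable point. By linear extrapolation, the state at time $1$ is within $O(d)$ of a $\mathcal G_1$-measurable point.

For small $d$ and then small $\eta$, Lemma 4 thus gives $A(\mu_1)\ge\Lambda'$ with probability at least $1-\zeta$. ∎

### B. Sampling Strategy Performance

**Lemma 6.** Fix the data before epoch $k$. Integrating over the data of that epoch,
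$$\int e^{\Phi(w'_{k+1})}\le e^{O(\delta+s)m+O_*(1)}\max\Big\{e^{\Phi(w_k)-\zeta\eta m},\ e^{-\Lambda''m}\max_zw_k(z)\Big\}.$$

*Proof.* *Step 1: reduction to hypotheses.* In a regular epoch with $Z_k=z$, $X_k\in\mathcal X_j$ and $Z_{k+1}=z'$, the true path is within $O(\delta)$ of $x_\omega$ for $\omega=(z,j,z')$. Assumption 2 and (3) give
$$w'_{k+1}(z')\le e^{O(\delta)m}\sum_{\omega\text{ ending at }z'}e^{\ell_m(\omega)}.$$
Assigning to each $z'$ its largest term shows that
$$\Phi(w'_{k+1})\le F_m(\ell_m)+O(\delta)m+\log|\Omega|.$$

*Step 2: one measurement.* Let $\nu_*$ attain $F_n(\ell)$. The objective in (4) stays concave after adding $D(\nu\|\nu_*)/s$, because $\operatorname{Ent}(\nu)+D(\nu\|\nu_*)$ is linear. The added term vanishes to second order at $\nu_*$, so $\nu_*$ remains a maximizer. The Gibbs variational principle then gives, for every vector $f$,
$$F_n(\ell+f)\le F_n(\ell)+\tfrac1s\log\sum_\omega\nu_*(\omega)e^{sf(\omega)}.$$
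Take $f$ to be the new log-likelihood, apply Lemma 1(4), and average over the three actions. Since $C_n\le2K$,
$$\int e^{F_n(\ell_n)}\le e^{F_n(\ell_{n-1})}\big(e^{-C_n(\nu_*)+O(s)}+2s\big)\le e^{F_{n-1}(\ell_{n-1})+O(s)},$$
where the integral is over the data of step $n$. The last inequality uses $B_{n-1}\le C_n+B_n$. Iterating gives $\int e^{F_m(\ell_m)}\le e^{F_0(\ell_0)+O(s)m}$.

*Step 3: martingales are plans.* Unfolding the convex minorants gives
$$B_0(\nu)=\inf\mathbb E\Big[\sum_{n=1}^mC_n(\nu_n)+B_m(\nu_m)\Big],$$
over finitely valued martingales $(\nu_n)$ with mean $\nu$. Given such a martingale, draw $\omega$ from $\nu_m$ and reveal $\nu_n$ at time $(n-1)/m$. This defines a plan with path $x_\omega$ and $T=1$. Its initial law $\mu$ is supported in $\mathcal L_k$.

Relative velocities of hypotheses are $O_*(1)$, so Lemma 1(3) gives
$$mJ\le m\mathbb EI(x_\omega)+\sum_n\mathbb EC_n(\nu_n)+O_*(1).$$
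The entropy term in (4) is $O_*(1)$. Hence
$$F_0(\ell_0)\le O_*(1)+\sup\big\{\langle\mu,\log w_k\rangle-m[J+(1-\zeta)\mathbb EA(\mu_1)]\big\},$$
where the supremum is over these plans. Lemma 5 completes the proof. ∎

**Lemma 7.** Let $\delta$ be small enough in terms of $r$. Given any past in $E_k$, the expected number of steps of epoch $k$ with error above $r$ is $O_*(1)$.

*Proof.* Except with probability exponentially small in $m$, we have $\sup|X_k|\le\delta$. Condition on such a trajectory. The line of $Z_k$ is then within $2\delta$ of the ME.

Consider a comparison between this line and a rival more than $r/2$ away. Let $W,W'$ be their observation densities and $W^\circ$ the true one. By Assumption 2 and Cauchy–Schwarz,
$$\int W^\circ\sqrt{W'/W}\le\int\sqrt{WW'}+\Big(\int W(e^{2\delta b}-1)^2\Big)^{1/2}.$$
By Assumption 3, this is bounded away from $1$ for small $\delta$. Each step at which the two lines are more than $r/2$ apart therefore multiplies $\mathbb Ee^{-\text{score}/2}$ by at most $1-c_*$, with $c_*>0$ independent of $m$.

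Summing the geometric series over $O_*(1)$ rivals, the line of $Z_k$ fails to be a winner at $O_*(1)$ steps in expectation. When it is a winner, every winner is within $r/2$ of it, and the error is at most $r/2+2\delta\le r$. ∎

*Proof of Theorem 1(b).* Let $\Gamma_k=\int e^{\Phi(w'_k)}$, integrated over all data. Lemma 4 gives $\Gamma_0\le e^{-\Lambda''m}$. Also $\Phi(w_k)\le\Phi(w'_k)$ and $\int\max_zw_k(z)\le1$. Choose $\delta,s$ so that the term $O(\delta+s)$ in Lemma 6 is below $\min\{\zeta\eta,\zeta\}/2$. For large $m$,
$$\Gamma_{k+1}\le\tfrac12\Gamma_k+e^{-(\Lambda''-\zeta)m},\qquad\text{so}\qquad\Gamma_k\le2e^{-(\Lambda''-\zeta)m}\ \text{ for all }k.$$

Let $z^*$ be the chosen maximizer of $w_k'$, and let $z\notin\mathcal L_k$. The equal mixture of $z$ and $z^*$ is split, so
$$w'_k(z)\le\sqrt{w'_k(z)w'_k(z^*)}\le e^{\Phi(w'_k)}.$$
Since $w_k'$ has $O_*(1)$ support points, $\mathbb P(E'_k\setminus E_k)\le O_*(1)\Gamma_k$. Including irregular epochs,
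$$\mathbb P(E_k^c)\le O_*(1)\,k\,e^{-(\Lambda''-\zeta)m}.\tag{6}$$
On $E_{k+1}$, the error throughout epoch $k$ is at most $R=4R_0+2+\sqrt{2\Lambda+4}$. Choose $\Lambda'$ and $\zeta$ with $\Lambda''-\zeta>\Lambda-\epsilon$. Then (6) and Lemma 7 give both claims. ∎

This proof uses only $Z_0=0$, rather than exact knowledge of the initial state.

### C. Converse

Let $\varphi(t)=(1+t)^{4/3}-1-4t/3$ for $t\ge0$, and $\varphi(t)=0$ for $t<0$. Both $\int_0^\infty\ddot\varphi^2$ and $\int_0^\infty\min\{1,1/\varphi\}$ are finite. The ME can therefore spread out and remain masked forever at finite cost.

**Lemma 8.** Fix $\epsilon>0$. There are $t_*,c_*$ such that, for large $m$ and every policy, some law $\tilde{\mathbb P}$ of the trajectory and data satisfies $D(\tilde{\mathbb P}\|\mathbb P)\le(\Lambda+\epsilon)m$. Under this law, for $n\ge t_*m$, the density of $\theta_n$ given the past data is at most $c_*(m/n)^{4/3}$.

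*Proof.* Take a plan from $(0,0)$ with cost at most $\Lambda+\epsilon/4$ and $\mathbb E\kappa(q_T)\le\epsilon'$. After $T$, freeze the filtration and continue each path at constant velocity. Add $\varrho\xi\varphi(t-T)$, where $\xi$ is independent and uniform on $[-1/2,1/2]$.

The extra maneuvering cost is $O(\varrho^2)$. By Lemma 1(2), the cost from $C$ after time $T+t_0$ is $O(\varrho^{-1}t_0^{-1/3})$ for $t_0\ge1$.

For the remaining interval, note that adding an independent variable cannot increase $\kappa$. Let $(\Delta,\Delta')$ be the difference of two independent draws from $\mu_T$. Then
$$\kappa(q_{T+t})^2\le\mathbb P(|\Delta+t\Delta'|\le2\mid\mathcal G_T).$$
If $|\Delta'|>V$, this event occupies a time of at most $4/V$. Otherwise, for $t\le t_0$, it requires $|\Delta|\le2+t_0V$. Therefore
$$\mathbb E\int_0^{t_0}\kappa(q_{T+t})^2dt\le4/V+2t_0\lceil4+2t_0V\rceil\epsilon'.$$
Choose $\varrho,t_0,V,\epsilon'$ in that order. By Cauchy–Schwarz, the cost of the extended path $x$ on $[0,\infty)$ can be made at most $\Lambda+\epsilon/2$.

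Set $\bar u_n=(\dot x(n/m)-\dot x((n-1)/m))/m$, and let $\bar\theta_n$ be the DWNA trajectory driven by $\bar u$. Then
$$\sum_n\frac{\bar u_n^2}{2\sigma^2}\le\frac m2\int_0^\infty\ddot x^2.$$
Also $\bar\theta_n-x(n/m)\to0$ uniformly for bounded $n/m$. For $n\ge t_*m$, the coefficient of $\xi$ in $\bar\theta_n$ is at least $(n/m)^{4/3}/c_*$. Let $\bar q_n$ be the law of $\bar\theta_n$ given $\mathcal G_{n/m}$. Lemma 1(2)–(3) and dominated convergence give
$$m^{-1}\sum_n\mathbb EC(\bar q_n)\to\mathbb E\int_0^\infty C(q_t)\,dt.$$

Under $\tilde{\mathbb P}$, let $u_n=\bar u_n+u_n'$, with independent $u'_n\sim\mathcal N(0,\sigma^2)$. For $n\le m^5$, draw $y_n$ from the minimizer in (1), for beam $a_n$ and the law of $\theta_n$ given $(\mathcal G_{n/m},u')$. This law is a translate of $\bar q_n$. For $n>m^5$, draw $y_n$ from $W_\emptyset$.

Given $(\mathcal G_{n/m},u')$, the past data are independent of the plan's outcome and of $\xi$. This proves the density bound. For the divergence, adjoin these two variables independently under $\mathbb P$ and apply the chain rule:
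$$D(\tilde{\mathbb P}\|\mathbb P)\le\sum_n\frac{\mathbb E\bar u_n^2}{2\sigma^2}+\sum_{n\le m^5}\mathbb EC(\bar q_n)+2K\sum_{n>m^5}\mathbb E\kappa(\bar q_n)\le(\Lambda+\epsilon)m.\qquad∎$$

*Proof of Theorem 1(a).* Data processing gives, for every event $E$,
$$\mathbb P(E)\ge\exp\big(-(D(\tilde{\mathbb P}\|\mathbb P)+\log2)/\tilde{\mathbb P}(E)\big).\tag{7}$$
By Lemma 8, two events have $\tilde{\mathbb P}$-probability arbitrarily close to one. The first is an error above $R$ at step $\lceil t^*m\rceil$, for a large constant $t^*$. The second is an error above $R$ at every step after $m^5$, because $\sum_{n>m^5}(m/n)^{4/3}\to0$. Applying Lemma 8 with $\epsilon/4$, each has probability at least $p=e^{-(\Lambda+\epsilon/2)m}$ under every policy.

By a change of frame, these bounds also hold after any stopping time, conditionally on the entire past, including the true state. The first gives $\mathbb P(\tau_R>N)\le(1-p)^{\lfloor N/\lceil t^*m\rceil\rfloor}$. For the second, restart at the first aligned step that comes more than $m^5$ steps after the previous start. The expected number of starts is at most $1/p$, so $\mathbb E\mathcal N_R\le(m^5+1)/p$. ∎

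### D. Wrapped Angular Range

Take $R\ge r$ with $W_h(\cdot|\theta)=W_\emptyset$ for $|\theta|>R$. A step is a *contact* if the ME is within $R$ of the probing angle or of $\hat\theta_n$. A *double contact* starts at $n$ if $n$ and one of the next $\ell=\lceil m^6\rceil$ steps are contacts. The next lemma, proved in Appendix B, shows that reacquisition takes nearly $L^2$ steps.

**Lemma 9.** In the limit of Theorem 2, fix $\epsilon\in(0,1)$ and let $N=\lfloor L^{2-\epsilon}\rfloor$. Let the ME move unobserved for $\lceil m^{12}\rceil$ steps from a fixed state. Uniformly over states and policies, the probability that a double contact starts in the next $N$ steps tends to zero.

*Proof of Theorem 2.* *Case $2c>\Lambda$.* Use the law of Lemma 8 for the first $\lfloor m^5\rfloor+\lceil m^{12}\rceil$ steps, and the true dynamics afterwards. During the first phase, the laws $\bar q_n$ have diameter polynomial in $m$, hence $o(L)$. Wrapping therefore changes neither bound in Lemma 8.

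With probability $1-o(1)$, this phase has no contact after step $m^5$. Its last $\lceil m^{12}\rceil$ observations are pure noise, so Lemma 9 applies conditionally on the plan's outcome, $\xi$, the earlier motion and the data. By (7), with true probability at least $p=e^{-(\Lambda+2\epsilon)m}$, no double contact starts in $(m^5,N]$.

Divide time into cycles. A cycle ends after $N$ steps, or earlier on completion of a double contact that started more than $m^5$ steps into it. Given the past, a cycle has expected length at least $pN$. A cycle of length $t$ has at most $m^5+2+t/\ell$ contacts. Optional stopping gives
$$P^*_r\le\frac{m^5+2}{pN}+\frac1\ell.$$
Since $pN=\exp\big(((2-\epsilon)c-\Lambda-2\epsilon+o(1))m\big)$, this tends to zero for small $\epsilon$.

*Case $2c<\Lambda$.* Fix $\epsilon>0$ and $\Lambda^\dagger\in(2c,\Lambda)$. Use the policy of Section IV with $\Lambda''-\zeta>\Lambda^\dagger$ and a small tolerance $r'$. Its beams can be taken within bounded distance of the hypotheses, since all other beams have $U_a=0$. While the list contains $Z_k$ and the epoch is regular, the wrapped and unwrapped observations then agree. Thus (6) and Lemma 7 remain valid. Define
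$$Y_n=s^{-1}\mathbf 1\{n\text{ is a check}\}\big(\lambda(0)-\mathbf 1\{y_n\in\mathcal Y\}\big).$$
Its conditional mean is $\lambda(0)-\lambda(\theta_n-\hat\theta_n)\ge0$.

Run the policy in sessions. Each session starts in the frame of a uniform guess of $(\theta,v)$ modulo $L$. It ends after the first block of $m^2$ epochs in which the average of $Y_n$ exceeds $\epsilon$.

With probability $\delta^2/(mL^2)$ the guess gives $Z_0=0$. In that case, on $E_k$, Lemma 7 bounds the conditional mean of the epoch's average by $O(r')+O_*(1/m)\le\epsilon/2$. By Azuma's inequality, the probability that these events hold throughout a given block and that it ends the session is at most $e^{-c_*m^2}$. Together with (6), the session lasts at least $e^{\Lambda^\dagger m}$ blocks with probability at least $1/2$.

Every session thus has conditional expected length at least $\delta^2e^{\Lambda^\dagger m}/(2mL^2)$ blocks, even when truncated at $e^{\Lambda^\dagger m}$. This tends to infinity, so the long-run fraction of blocks that end a session tends to zero. The long-run mean of $\lambda(0)-\lambda(\theta_n-\hat\theta_n)$ is therefore at most $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, Assumption 3 gives $P_r^*\to1$. ∎

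## VI. Comparison of Codebooks and Measurements

Consider an energy-preserving ternary codebook, patterned on the hierarchy in [1]:
$$g_0(\theta)=\cos^2(\pi\theta/2)\mathbf 1\{|\theta|\le1\},\qquad g_{h+1}(\theta)=\tfrac13\sum_{j=-1}^1g_h(\theta-j3^h),\qquad\gamma_h=Sg_h.$$
Here $S$ is the peak SNR, and $H=1$ means that zooming is unavailable. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 3.** There are absolute constants $c_1,c_2>0$ such that, for all $H\ge1$ and $S>0$:

1. With coherent measurements, $\Lambda=c_1S^{3/4}$.
2. With RSRP, $\Lambda\asymp\min\{S^{3/2},S^{3/4}\}$.
3. With faded RSRP, $\Lambda\asymp\max_{h<H}3^{h/2}\log^{3/4}(1+9^{-h}S^2)$. For $S\ge2$, this is of order $(\log S)^{3/4}$ if $H=1$, and of order $\sqrt S$ if $3^H\ge S$.
4. In both RSRP models, $\Lambda/S^{3/2}\to c_2$ as $S\to0$.

*Proof.* Formula (2) is monotone in $C$. Rescaling time shows that multiplying $C$ by $\alpha$ multiplies $\Lambda$ by $\alpha^{3/4}$.

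*Part 1.* Here $U_a(q)=\operatorname{Var}_q(\sqrt\gamma)$, which is convex in the function $\gamma$. Every $g_h$ is an average of translates of $g_0$. Hence $C(q)=S\sup_c\operatorname{Var}_q\sqrt{g_0(\theta-c)}$ for every $H$.

*Part 4.* Let $f=\log W_\gamma(y)$ be the log-density at SNR $\gamma\le S$. In both models, $|\partial_\gamma f|\le1+y$ and $\partial_\gamma f=y-1+O(S(1+y^2))$, with an absolute constant. For RSRP this follows from $\frac t2(1-t^2/8)\le I_1(t)/I_0(t)\le\frac t2$. Taylor's formula gives, uniformly in $q$ and $a$,
$$1-e^{-U_a(q)}=\int\big(\mathbb E_qe^f-e^{\mathbb E_qf}\big)dy=\tfrac12\int e^{-y+O(S(1+y))}\operatorname{Var}_q(f)\,dy=\tfrac12(1+O(S))\operatorname{Var}_q(\gamma).\tag{8}$$
Variance is convex, so level $0$ again gives the supremum of the leading term. The limit $c_2$ is positive and finite by Part 2.

*Parts 2 and 3.* Let $\psi(\gamma)=\min\{\gamma,\gamma^2\}$ for RSRP and $\psi(\gamma)=\log(1+\gamma^2)$ for faded RSRP. Up to absolute constants, $\psi(\gamma)$ bounds $D(W_\emptyset\|W_\gamma)$ from above and the Bhattacharyya distance from below. With fading, these two quantities equal $\log(1+\gamma)-\gamma/(1+\gamma)$ and $\log\frac{2+\gamma}{2\sqrt{1+\gamma}}$.

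Without fading, the divergence bound follows from $\log I_0(2\sqrt t)\ge\max\{0,t-t^2/4\}$. The distance bound follows from (8) for small $\gamma$. For large $\gamma$, thresholding at $\gamma/4$ bounds the Bhattacharyya coefficient by $2e^{-\gamma/8}$. Continuity covers the remaining range.

Put $l=3^h$. Then $g_h\le1/l$ everywhere, $g_h\ge1/(2l)$ on $[-l/2,l/2]$, and $g_h=0$ outside $[-l,l]$. Point level $h$ at the center of a heaviest interval of length $l$. Inequality (9) in Appendix A verifies Lemma 3(2) with $\beta\asymp\psi(S/l)$. Lemma 3(1) applies with $l_h=2l$ and $D_h\asymp\psi(S/l)$.

Up to constants, $\Lambda$ therefore lies between the maximum and the sum of the terms $3^{h/2}\psi(3^{-h}S)^{3/4}$. These terms decay geometrically away from the largest one, up to constant factors, so the two bounds have the same order. ∎

## VII. Conclusion

The escape cost (2) is the exact reliability exponent of adaptive beam tracking under DWNA motion. It also fixes the largest acceleration that can be tracked in the long run on a wrapped range. For the ternary codebook at low SNR, losing phase information changes the exponent from order $S^{3/4}$ to order $S^{3/2}$, and zooming gives no first-order gain. Under fast fading at high SNR, zooming changes it from order $(\log S)^{3/4}$ to order $\sqrt S$.

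The results are asymptotic and assume known, conditionally independent measurement laws. Theorem 2 also assumes beam patterns of bounded support. We have no closed form for $\Lambda$, and we make no claim that the policy is computationally efficient.

## Appendix A: Full Proofs

### A. Proof of Lemma 1

By (1), $U_a$ is concave and nonnegative. This gives Part 1 for $C$, and the claim for $\kappa$ is immediate. Taking $Q=W_\emptyset$ in (1) and using Assumption 1 gives Part 2. In particular, $e^{-U_a}\ge e^{-2K}$.

Let $G_q(y)\le\bar W_q(y)$ be the geometric and arithmetic means of $W_a(y|\theta)$ under $q$. Assumption 2 gives
$$|G_q-G_{q'}|\le(\bar W_q+\bar W_{q'})\,b\,\mathbb E|\theta-\theta'|.$$
Integrating proves Part 3 for $C$. For $\kappa$, the integrand is 1-Lipschitz.

The power mean of order $s$ is at most $\bar W_q$. By Hoeffding's lemma it is also at most $G_qe^{sb^2/8}$. It therefore exceeds $G_q$ by at most $\bar W_qsb^2/8$. Integrating gives Part 4.

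For Part 5, let $\mathcal I,\mathcal I'$ be disjoint sets. Suppose one beam has Bhattacharyya distance at least $\beta$ on every pair in $\mathcal I\times\mathcal I'$. Since $q\ge\int_{\mathcal I}\int_{\mathcal I'}(\delta_\theta+\delta_{\theta'})\,dq\,dq$, concavity gives
$$C(q)\ge2\beta\,q(\mathcal I)q(\mathcal I').\tag{9}$$
The function $\lambda$ is Lipschitz by Assumption 2. By Assumption 3, there is $d'\in(0,\min\{1,d\})$ with $\min_{|\theta|\le d'}\lambda>\sup_{|\theta|>d}\lambda$. This gap bounds total variation, and hence Bhattacharyya distance, from below. Apply (9) with $\mathcal I=[c-d',c+d']$ a heaviest interval of that length and $\mathcal I'=\{|\theta-c|>d\}$. Then $q(\mathcal I)\ge d'\kappa(q)/2$ and $q(\mathcal I')\ge\operatorname{dev}_d(q)$. ∎

### B. Proof of Lemma 2

Let $c_t$ be the least minimizer in the definition of $\operatorname{dev}_1(q_t)$. For $t<T'$, we have $q_t\{|\theta-c_t|>1\}\le C(q_t)/(\beta\epsilon)$. Define
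$$\mathcal T=\Big\{\int_0^{T'}\big(\tfrac12\ddot x^2+\mathbf 1\{|x(t)-c_t|>1\}\big)dt\le M\Big\}.$$
Markov's inequality gives the probability bound.

Two outcomes in one atom of $\mathcal G_{T'}$ share $T'$ and $(c_t)_{t\le T'}$. If both lie in $\mathcal T$, their difference $\Delta$ satisfies $\int_0^{T'}\ddot\Delta^2\le8M$, and $|\Delta|\le2$ outside a set of measure $2M$.

If $T'\ge2M+2$, the last $2M+2$ time units contain two points at least $1$ apart with $|\Delta|\le2$. Thus $|\dot\Delta|\le4$ somewhere between them. If $T'<2M+2$, use $|\Delta(0)|,|\dot\Delta(0)|\le1$ instead. In both cases $|\dot\Delta|\le V=4+\sqrt{8M(2M+2)}$ on the final window. We may take $\rho(M)=2+(2M+2)V$. ∎

### C. Proof of Lemma 3

For Part 1, take the trivial filtration and
$$x(t)=\sum_h\xi_hl_h\varphi(t/t_h),\qquad t_h=(l_h^2/D_h)^{1/4},$$
with $\varphi$ as in Section V-C and independent $\xi_h$ uniform on $[-1/2,1/2]$. The maneuvering cost is an absolute constant times $\sum_hl_h^2/t_h^3$. The density of $q_t$ is at most $1/(l_h\varphi(t/t_h))$ for each $h$, so
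$$C(q_t)\le\sum_hD_h\min\{1,1/\varphi(t/t_h)\}.$$
The right side integrates to an absolute constant times $\sum_hD_ht_h$. Both $l_h^2/t_h^3$ and $D_ht_h$ equal $l_h^{1/2}D_h^{3/4}$. Since $\kappa(q_t)\to0$, stop at a large $T$. By Lemma 1(3), a fine discretization of the $\xi_h$ gives the required finite plan.

For Part 2, rescale angle by $l$ and time by $(l^2/\beta)^{1/4}$. This extracts the factor $l^{1/2}\beta^{3/4}$ and changes $\kappa$ by a bounded factor, which does not affect the limit (2). We may thus assume $l=\beta=1$.

Apply Lemma 2 with $M=1$ and $\epsilon=1/(8\lceil\rho(1)\rceil)$ to a plan from $(0,0)$ with $\mathbb E\kappa(q_T)\le\epsilon/2$. With probability at least $1/2$, we have $\kappa(q_{T'})\le\epsilon$. On each such atom, the outcomes of $\mathcal T$ end in an interval of length $\rho(1)$, so they have conditional probability at most $1/4$. Hence $\mathbb P(\mathcal T^c)\ge3/8$ and $J\ge3/(8(1+1/\epsilon))$. ∎

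## Appendix B: Derivation of the Reacquisition Bound

We prove Lemma 9 by Fourier analysis on the state torus $(\mathbb R/L\mathbb Z)^2$, with normalized Haar measure. Let $e_{k,j}(\theta,v)=e^{2\pi\mathrm i(k\theta+jv)/L}$ and $\alpha=2\pi^2/(m^4L^2)$. In $t$ steps, the forward evolution of densities maps $e_{k,j}$ to $d_t(k,j)e_{k,j-kt}$, where
$$d_t(k,j)=\exp\Big(-\alpha\sum_{i=1}^t\big(j-k(i-\tfrac12)\big)^2\Big)=e^{-\alpha t(j-kt/2)^2-\alpha k^2(t^3-t)/12}.$$
For $t\ge2$ we have $(t^3-t)/12\ge t^3/16$. With $g(j)=\sum_{t=1}^Ne^{-\alpha tj^2}$, comparison with Gaussian integrals gives
$$\sum_{k\ne0}e^{-\alpha k^2t^3/16}=O(m^2Lt^{-3/2}),\qquad\sum_jg(j)=O(m^2L\sqrt N).\tag{10}$$

For a policy and $n\le N$, let $V_n(z)$ be the probability that a double contact starts within $n$ steps from state $z$. Set $V_n=0$ for $n\le0$. Let $G(k,j)\le1$ be the supremum of $|\int V_ne_{k,j}|$ over $n\le N$ and all policies.

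*Step 1: a recursion.* Condition on the first beam and data direction, and let $z=(\theta,v)$ be the state at step $1$. Let $V^y_{n-1}$ belong to the continuation of the policy after observation $y$. Given $z$, the probability that a double contact starts within $n$ steps equals
$$\int W_a(y|\theta)V^y_{n-1}(z)\,dy,$$
up to the probability that one starts at step $1$.

Write $W_a=\bar W+\tilde W$, where $\bar W(y)$ is the average over $\theta$. The $\bar W$ part is a function $V_{n-1}$ of a randomized policy. Since $W_a=W_\emptyset$ outside an arc of length $2R$, the norm of $\tilde W$ in $L^1(dy\,d\theta/L)$ is $O_*(1/L)$. Each of its Fourier coefficients in $\theta$ therefore has $L^1(dy)$ norm $O_*(1/L)$, and the zeroth vanishes.

In the $\tilde W$ part, modify $V^y_{n-1}$ by feeding the policy pure noise for the next $\ell$ steps and ignoring contacts during them. Real observations are pure noise until the first contact. The change is thus at most the probability that the noise-fed policy makes a contact in these steps.

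Under Haar measure, each later angle is uniform given $\theta$, because $v$ is uniform. Given $\theta$ and $y$, that contact probability therefore averages to at most $4R\ell/L$. Consequently, the modification has $L^1$ error $O_*(\iota)$, where $\iota=\ell/L^2$. The same argument bounds the Haar average of the probability of a double contact at step $1$ by $O_*(\iota)$.

Expand $\tilde W$ in its Fourier series and iterate the $\bar W$ part. This gives
$$G(k,j)\le O_*(1)\sum_{t=1}^Nd_t(k,j)\Big[\iota+\frac1L\sum_{k'\ne k}d_\ell(k',j-kt)\,G(k',j-kt-k'\ell)\Big].\tag{11}$$

*Step 2: closing the recursion.* Define the finite quantity
$$\Xi=\sup_j\frac1L\sum_{k\ne0}d_\ell(k,j)G(k,j-k\ell).$$
Apply (11) first with $k=0$ and then with $k\ne0$:
$$G(0,j)\le O_*(\iota+\Xi)\,g(j),\qquad G(k,j)\le O_*(\iota+\Xi)\sum_{t\ge1}d_t(k,j)\Big[1+\frac{g(j-kt)}L\Big].\tag{12}$$
Since $d_\ell(k,j)d_t(k,j-k\ell)=d_{\ell+t}(k,j)$,
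$$\Xi\le O_*(\iota+\Xi)\sup_j\frac1L\sum_{k\ne0}\sum_{t>\ell}e^{-\alpha k^2t^3/16}\Big[1+\frac{g(j-kt)}L\Big].$$
By (10), the first term in brackets contributes $O(m^2\ell^{-1/2})=O(1/m)$ to the supremum.

For the second term, group the pairs $(k,t)$ by $i=kt$. The integer $i$ has $O_*(|i|^{\epsilon/4})$ divisors [19, Thm. 315], and $k^2t^3\ge i^2$. The contribution is therefore at most
$$O_*(L^{-2})\,\sup_i\big(|i|^{\epsilon/4}e^{-\alpha i^2/16}\big)\sum_jg(j)=O_*(m^3L^{-\epsilon/4}).$$
Both contributions vanish, because $L$ is exponential in $m$. Hence $\Xi\le\iota$ for large $m$.

*Step 3: the initial law.* A point mass has Fourier coefficients of modulus one. After $t_1=\lceil m^{12}\rceil$ unobserved steps, the probability in Lemma 9 is at most $\sum_{k,j}d_{t_1}(k,j)G(k,j-kt_1)$. Use (10), (12), and $\sum_je^{-\alpha t(j-kt/2)^2}\le1+O(m^2L/\sqrt t)$ to bound this by
$$O_*(\iota)\Big[m^2L\sqrt N+\sum_{t>t_1}\frac{m^2L}{t^{3/2}}\Big(1+\frac{m^2L}{\sqrt t}+m^2\sqrt N\Big)\Big]=O_*\big(m^{10}L^{-\epsilon/2}+m^{-2}\big),$$
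which tends to zero. ∎
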